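# A NECESSARY AND SUFFICIENT CONDITION FOR WEAK CONVERGENCE OF GRADIENT PROJECTION METHODS IN 2-UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Banach spaces, gradient projection methods for variational inequality and fixed point problems are often combined with a hybrid projection step. Without this step, the standard weak convergence theorems assume that the normalized duality mapping is weakly sequentially continuous, which fails even in $\ell_p$ for $p\ne2$. In this paper, we find the exact condition. In a 2-uniformly convex and uniformly smooth space, the gradient projection method with the usual step sizes converges weakly for every solvable inverse-strongly monotone problem if and only if the space has Kalton's property (L). The same condition governs the extragradient and proximal methods for monotone Lipschitz problems. When it fails, the iterates and their averages can fail to converge weakly even for unconstrained minimization of a convex function with Lipschitz gradient. The criterion extends to Bregman distances generated by a function whose gradient is bijective and, together with its inverse, uniformly continuous on bounded sets. On $L^p[0,1]$, $1<p<\infty$, $p\ne2$, no such distance makes the gradient or proximal method weakly convergent for all these problems.

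**Keywords:** Gradient projection method, weak convergence, Bregman distance, Opial's lemma, property (L), relatively nonexpansive mapping.

## 1. Introduction

Throughout, $E$ is a real reflexive Banach space, and $\langle x,v\rangle$ is the value of $v\in E^*$ at $x\in E$. Given a nonempty closed convex set $C\subset E$ and a cost mapping $F:C\to E^*$, we write $VI(C,F)$ for the set of points $p\in C$ such that

$$\langle y-p,Fp\rangle\ge0\quad\forall y\in C. \tag{1.1}$$

Recall that $F$ is monotone if $\langle x-y,Fx-Fy\rangle\ge0$ for all $x,y\in C$. It is $\alpha$-inverse-strongly monotone if this quantity is at least $\alpha\|Fx-Fy\|^2$, and pseudomonotone if $\langle x-y,Fy\rangle\ge0$ implies $\langle x-y,Fx\rangle\ge0$.

Suppose that $E$ is 2-uniformly convex and uniformly smooth. Let $J$ be the normalized duality mapping, let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ on $C$. The gradient projection method for (1.1) is

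$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nFx_n). \tag{1.2}$$

In 2008, Iiduka and Takahashi [1] proved weak convergence of (1.2) for a class of inverse-strongly monotone mappings, assuming that $J$ is weakly sequentially continuous. Assumptions of this kind also appear in the weak convergence theorems for Bregman projections [2], the proximal point method [3] and relatively nonexpansive mappings [4]. Other sufficient conditions are given in [5]. The assumption on $J$ is very restrictive: it fails in $\ell_p$ and $L^p[0,1]$ for every $p\ne2$ (see [6] and Remark 3.1).

On the other hand, Nakajo [7] obtained strong convergence without this assumption by means of a hybrid step. In 2025, Thanh, An and Gam [8] treated a pseudomonotone Lipschitz mapping $F$ and a relatively weak nonexpansive mapping $S$ by the following method, where $C_0=C$:

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nFx_n),\\ C_{n+1}=\{p\in C_n:\phi(p,Sy_n)\le\phi(p,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-p,Fx_n-Fy_n\rangle\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases} \tag{1.3}$$

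A related method in Hilbert space is studied in [9]. Every iteration of (1.3) adds a constraint, so it is natural to ask in which spaces the hybrid step can be omitted. In Hilbert space, for monotone problems, the standard methods without it converge weakly. They need not converge in norm, as the examples of Baillon [10] and Güler [11] show; see [12] for Cesàro means. We know of no published description of the Banach spaces in which weak convergence survives.

The answer turns out to be a property from the theory of extension of operators. Following Kalton [13], $E$ has *property (L)* if

$$\|x+h_n\|-\|x+k_n\|\to0\quad\forall x\in E$$

whenever $\{h_n\}$ and $\{k_n\}$ are weakly null and $\|h_n\|-\|k_n\|\to0$.

For 2-uniformly convex and uniformly smooth $E$, and for small step sizes bounded away from zero, we prove that (1.2) converges weakly for all solvable inverse-strongly monotone problems exactly when $E$ has property (L). It converges in norm for all of them exactly when $E$ is finite dimensional. The same holds for the extragradient and proximal methods on monotone Lipschitz problems, also in combination with a relatively nonexpansive mapping.

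We work with a general class of Bregman distances, which shows in addition that changing the geometry cannot always restore convergence. On $L^p[0,1]$, $p\ne2$, the gradient and proximal methods fail for every distance in this class, and hence for every equivalent uniformly convex and uniformly smooth norm.

Our counterexamples use Baillon's idea [10] of turning a trajectory through successive planes with little loss of norm. Here this has to be done without an inner product, in an arbitrary space, and along prescribed weakly convergent sequences.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

A convex Fréchet differentiable function $g:E\to\mathbb R$ with $g(0)=0$ and $\nabla g(0)=0$ is called *admissible* if $\nabla g:E\to E^*$ is a bijection and both $\nabla g$ and $G:=(\nabla g)^{-1}$ are uniformly continuous on bounded sets. Both mappings are then bounded on bounded sets. The conjugate

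$$\psi(v)=\sup_{x\in E}\,(\langle x,v\rangle-g(x))$$

is admissible on $E^*$, and $\nabla\psi=G$. From now on, $g$ is admissible. The Bregman distances

$$D(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle,\qquad D^*(w,v)=\psi(w)-\psi(v)-\langle Gv,w-v\rangle$$

satisfy

$$D(x,Gv)=g(x)+\psi(v)-\langle x,v\rangle=D^*(v,\nabla g(x)). \tag{2.1}$$

We call $g$ *strongly convex* with constant $\nu>0$ if $D(x,y)\ge\frac\nu2\|x-y\|^2$ for all $x,y$.

**Remark 2.1.** If $E$ is uniformly convex and uniformly smooth, then $g=\frac12\|\cdot\|^2$ is admissible, $\nabla g=J$ and $2D=\phi$. If $E$ is also 2-uniformly convex, this function is strongly convex (see [7, 14]).

**Lemma 2.1.** *For every bounded $V\subset E^*$ and $\sigma>0$ there is $\kappa>0$ such that*

$$\langle Gw-Gv,w-v\rangle\ge D^*(w,v)\ge\kappa\|w-v\|$$

*whenever $v\in V$, $w\in E^*$ and $\|w-v\|\ge\sigma$. The analogous statement holds for $D$.*

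*Proof.* The left side equals $D^*(w,v)+D^*(v,w)$, which gives the first inequality. By uniform continuity of $\nabla g$, there is $\kappa>0$ with $D(x+h,x)\le\kappa\sigma$ for $x\in G(V)$ and $\|h\|=2\kappa$. Take $x=Gv$ and such an $h$ with $\langle h,w-v\rangle=2\kappa\|w-v\|$. Since $\psi(w)\ge\langle x+h,w\rangle-g(x+h)$, (2.1) gives

$$D^*(w,v)\ge\langle h,w-v\rangle-D(x+h,x)\ge\kappa\|w-v\|.$$

For $D$, interchange $g$ and $\psi$. ∎

In particular, $\psi(v)\to\infty$ as $\|v\|\to\infty$. By (2.1), a sequence $\{x_n\}$ is bounded if $\{D(p,x_n)\}$ is bounded for some $p$.

We now let $\Pi_Cx$ denote the unique minimizer of $D(\cdot,x)$ on $C$. Its optimality condition has the following standard form.

**Lemma 2.2.** (See [5].) *A point $y\in C$ equals $\Pi_CG(\nabla g(x)-w)$ if and only if $\langle p-y,\nabla g(y)-\nabla g(x)+w\rangle\ge0$ for all $p\in C$. Equivalently,*

$$D(p,y)\le D(p,x)-D(y,x)+\langle p-y,w\rangle\quad\forall p\in C.$$

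We say that **$\psi$ has property (L)** if $\psi(u+h_n)-\psi(u+k_n)\to0$ for all $u\in E^*$ whenever $h_n\rightharpoonup0$, $k_n\rightharpoonup0$ and $\psi(h_n)-\psi(k_n)\to0$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Adapting the terminology of Krivine and Maurey [15], we call a function

$$\tau(u)=\lim_{\mathcal U}\psi(u+h_n),\qquad\text{where }h_n\rightharpoonup0\text{ in }E^*,$$

a *type*. Since $G$ is uniformly continuous on bounded sets, $\tau$ is convex and continuously differentiable, and $\nabla\tau(u)$ is the weak limit of $G(u+h_n)$ along $\mathcal U$. Moreover,

$$\tau(u)-\psi(u)=\lim_{\mathcal U}D^*(u+h_n,u). \tag{2.2}$$

By Lemma 2.1, either $\tau=\psi$ or $\tau>\psi$ everywhere. Passing to subsequences shows that $\psi$ has property (L) if and only if any two types that agree at $0$ are equal.

**Lemma 2.3.** *The following are equivalent.*

*(a) $\psi$ has property (L).*

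*(b) Two types that agree at some point are equal.*

*(c) Two types that agree at a point have the same gradient at that point.*

*Proof.* Clearly (b) implies (a) and (c). If $\dim E<\infty$, the only type is $\psi$. Otherwise, fix a weakly null sequence of unit vectors $e_n\in E^*$ and put

$$\Phi(u,t)=\lim_{\mathcal U}\psi(u+te_n). \tag{2.3}$$

This function is convex and continuously differentiable. By (2.2) and Lemma 2.1, $\Phi(u,t)>\Phi(u,0)=\psi(u)$ for $t>0$. Hence $\partial_t\Phi>0$ for $t>0$, and $\Phi(u,\cdot)$ maps $[0,\infty)$ bijectively onto $[\psi(u),\infty)$.

For a type $\tau$, define $t_\tau(u)\ge0$ by $\tau(u)=\Phi(u,t_\tau(u))$. To obtain (b), it suffices to show that every $t_\tau$ is constant. Under (a), we have $\tau=\Phi(\cdot,t_\tau(0))$, so this is clear.

Assume (c). If $\tau=\psi$, then $t_\tau=0$. Otherwise $t_\tau>0$ everywhere. By the implicit function theorem, $t_\tau$ is differentiable and

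$$\nabla\tau(u)=\nabla_u\Phi(u,t_\tau(u))+\partial_t\Phi(u,t_\tau(u))\,\nabla t_\tau(u).$$

The types $\tau$ and $\Phi(\cdot,t_\tau(u))$ agree at $u$. So (c) gives $\nabla t_\tau(u)=0$ for every $u$. ∎

The next result extends Opial's lemma [16]. His comparison of two subsequences is carried out here in the dual space.

**Lemma 2.4.** *Suppose that $\psi$ has property (L). Let $Z\subset E$ be nonempty. If $\{D(p,x_n)\}$ converges for every $p\in Z$, and every weak subsequential limit of $\{x_n\}$ belongs to $Z$, then $\{x_n\}$ converges weakly.*

*Proof.* The sequence is bounded. Let $x_{m_k}\rightharpoonup a$ and $x_{n_k}\rightharpoonup b$. We may assume that $\nabla g(x_{m_k})\rightharpoonup u$ and $\nabla g(x_{n_k})\rightharpoonup v$. Let $\sigma$ and $\tau$ be the types generated by $\nabla g(x_{m_k})-u$ and $\nabla g(x_{n_k})-v$. Then $\nabla\sigma(u)=a$ and $\nabla\tau(v)=b$. Since $a,b\in Z$, (2.1) gives

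$$\sigma(u)-\langle p,u\rangle=\tau(v)-\langle p,v\rangle\quad\text{for }p\in\{a,b\}.$$

By convexity,

$$\sigma(v)\ge\sigma(u)+\langle a,v-u\rangle=\tau(v),\qquad \tau(u)\ge\tau(v)+\langle b,u-v\rangle=\sigma(u).$$

Thus $\sigma-\tau$ vanishes somewhere on the segment $[u,v]$, and $\sigma=\tau$ by Lemma 2.3. The first inequality is therefore an equality, so $v$ also minimizes $\sigma-\langle a,\cdot\rangle$. Hence $a=\nabla\sigma(v)=b$. ∎

The next two lemmas serve to recognize property (L). Duality results of the first kind go back to Kalton [13, 17]. The second lemma parallels his result [17] that $L^p$, $p\ne2$, cannot be renormed to have the related property (M).

**Lemma 2.5.** *A reflexive space $E$ has property (L) if and only if $E^*$ has it.*

*Proof.* By reflexivity, one implication suffices. Let $E^*$ be infinite dimensional with property (L). Denote by $N(u,t)$ the common limit of $\|u+h_n\|$ over weakly null sequences with $\|h_n\|\to t$. Comparing $h_n$ with $-h_n$ gives $N(u,t)\ge t$.

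Let $x_n\rightharpoonup0$ in $E$ with $\|x_n\|\to s>0$. It is enough to prove that

$$\|a+x_n\|\to\sup\{\langle a,u\rangle+st:\ t\ge0,\ N(u,t)\le1\}\quad\forall a\in E. \tag{2.4}$$

We may pass to subsequences freely. Write norm-one norming functionals of $a+x_n$ as $u+h_n$, with $h_n\rightharpoonup0$ and $\|h_n\|\to t$. Then $N(u,t)=1$ and $\lim\|a+x_n\|\le\langle a,u\rangle+st$.

Next, write norm-one norming functionals of $x_n$ as $w+k_n$, with $k_n\rightharpoonup0$ and $\|k_n\|\to r$. We have $r\le N(w,r)=1$ and $\langle x_n,k_n\rangle\to s$, so $r=1$. Testing $a+x_n$ against $u+tk_n$, for any $(u,t)$ with $N(u,t)\le1$, gives the opposite inequality in (2.4). ∎

**Lemma 2.6.** *If $E^*$ contains an isomorphic copy of $\ell_p(\ell_q)$, where $1<p,q<\infty$ and $p\ne q$, then $\psi$ fails property (L) for every admissible $g$.*

*Proof.* Suppose that $\psi$ has property (L). With $\Phi$ as in (2.3), let $t(r)\ge0$ solve $\Phi(0,t(r))=r$, and put $H(u,r)=\Phi(u,t(r))$. Then

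$$h_k\rightharpoonup0,\quad\psi(h_k)\to r\quad\Longrightarrow\quad\psi(u+h_k)\to H(u,r). \tag{2.5}$$

Let $e^i_n\in E^*$ correspond to the $n$-th unit vector of the $i$-th copy of $\ell_q$. For each $i$, $e^i_n\rightharpoonup0$. Fix $m\in\mathbb N$ and $s>0$, and define

$$H_i(r)=\lim_{n\to\mathcal U}H(se^i_n,r),\qquad I(i_1,\dots,i_m)=\lim_{n_1\to\mathcal U}\cdots\lim_{n_m\to\mathcal U}\psi\Big(s\sum_{l=1}^me^{i_l}_{n_l}\Big).$$

Given $u$ and $k$, choose $n_2,\dots,n_m\ge k$ so that, for $h_k=s\sum_{l\ge2}e^{i_l}_{n_l}$, both $\psi(h_k)$ and $\psi(u+h_k)$ are within $1/k$ of their iterated limits. Then $h_k\rightharpoonup0$, and (2.5) shows that the second iterated limit is $H(u,I(i_2,\dots,i_m))$. By induction,

$$I(i_1,\dots,i_m)=H_{i_1}\circ\dots\circ H_{i_m}(0).$$

The functions $H_i$ are uniformly bounded and equicontinuous on bounded intervals, so a subsequence $H_{i_k}$ converges locally uniformly. Consequently,

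$$I(i_k,\dots,i_k)-I(i_{k+1},\dots,i_{k+m})\to0. \tag{2.6}$$

The vectors defining these two terms have norms comparable to $sm^{1/q}$ and $sm^{1/p}$, with constants independent of $k,m,s$. Take $s=m^{-(1/p+1/q)/2}$ with $m$ large. Then one term of (2.6) is at most $1$ and the other is at least $2$ for every $k$, a contradiction. ∎

Finally, we need a convex function on the plane whose gradient is almost tangent to circles about the origin in the first quadrant. It replaces the planar functions of [10].

**Lemma 2.7.** *Let $0<\gamma<1$ and $\theta=\gamma e^{-1/\gamma}$. There is a convex function $A_\gamma:\mathbb R^2\to[0,\infty)$ with $A_\gamma(0,0)=0$ and with Lipschitz gradient $\nabla A_\gamma(s,t)=(\alpha,-\beta)$, $|\alpha|,|\beta|\le1$, such that for $s,t\ge-\theta$:*

*(i) $\alpha,\beta\ge0$ and $\min\{s,\theta\}\le\alpha+\beta\le1$;*

*(ii) $\beta=0$ if $s\le\theta$, and $\alpha=0$ if $s\le0$;*

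*(iii) $0\le\alpha s-\beta t\le\gamma(\alpha+\beta)(s+t+4)$.*

*Proof.* For $\mu\in[0,1]$, put $h(\mu)=\int_0^\mu\max\{1+\gamma\log x,0\}\,dx$. This convex function vanishes on $[0,e^{-1/\gamma}]$ and satisfies

$$0\le h(\mu)\le\mu,\qquad h'(1)=1,\qquad 0\le\mu h'(\mu)-h(\mu)\le\gamma\mu.$$

Let $\Delta=\{(\mu,\beta):0\le\mu\le1,\ h(\mu)\le\beta\le1\}$ and $d=s+t+\gamma$. Define

$$A_\gamma(s,t)=\max_{(\mu,\beta)\in\Delta}\Big\{\mu s-\beta d-\frac\gamma2(\mu^2+\beta^2)\Big\}.$$

This function is convex, nonnegative and zero at the origin. The maximizer $(\mu,\beta)$ is the Euclidean projection of $(s,-d)/\gamma$ onto $\Delta$, so it is a Lipschitz function of $(s,t)$. Moreover, $\nabla A_\gamma=(\alpha,-\beta)$ with $\alpha=\mu-\beta$.

Let $s,t\ge-\theta$. Since $\theta<\gamma/2$, we have $d>\max\{s,0\}$, and therefore $\beta=h(\mu)$. After this substitution, the derivative of the objective in $\mu$ is $s-\chi(\mu)$, where

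$$\chi(\mu)=h'(\mu)(d+\gamma h(\mu))+\gamma\mu.$$

The function $\chi$ is strictly increasing, equals $\gamma\mu$ on $[0,\theta/\gamma]$, and satisfies $\chi(1)>s$. Thus $\mu=0$ if $s\le0$, and $\chi(\mu)=s$ if $s>0$. This proves (i) and (ii). In both cases,

$$\alpha s-\beta t=\mu\chi(\mu)-h\,(d-\gamma)=(\mu h'-h)d+\gamma\mu hh'+\gamma\mu^2+\gamma h,$$

with $h,h'$ evaluated at $\mu$. The right side lies in $[0,\gamma\mu(d+3)]$, which gives (iii). ∎

## 3. Main results

We first prove a convergence theorem without a hybrid step, and then show that its geometric hypothesis is necessary. We use the following conditions.

(A1) $g$ is admissible on $E$, and $C\subset E$ is nonempty, closed and convex.

(A2) $F:C\to E^*$ is pseudomonotone and $L$-Lipschitz. In addition, either $F$ is monotone, or $x\mapsto\langle x-y,Fx\rangle$ is weakly sequentially lower semicontinuous for each $y\in C$.

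(A3) $S:C\to C$ is relatively nonexpansive. That is, $D(p,Sx)\le D(p,x)$ for all $p\in Fix(S)$ and $x\in C$, and $z_n\rightharpoonup z$, $z_n-Sz_n\to0$ imply $z\in Fix(S)$.

(A4) $Z:=VI(C,F)\cap Fix(S)\ne\varnothing$.

**Algorithm 3.1.** Choose $x_0\in C$, step sizes $\lambda_n>0$, and one of the following variants.

- *Gradient:* $z_n=y_n=\Pi_CG(\nabla g(x_n)-\lambda_nFx_n)$.
- *Extragradient:* $y_n=\Pi_CG(\nabla g(x_n)-\lambda_nFx_n)$ and $z_n=\Pi_CG(\nabla g(x_n)-\lambda_nFy_n)$.
- *Proximal:* $z_n=y_n$, where $y_n=\Pi_CG(\nabla g(x_n)-\lambda_nFy_n)$.

Then put

$$x_{n+1}=\Pi_CG\Big(\tfrac12\nabla g(z_n)+\tfrac12\nabla g(Sz_n)\Big).$$

For $S=I$ we have $x_{n+1}=z_n$, so the gradient variant with $g=\frac12\|\cdot\|^2$ is (1.2). The usual requirements on the three variants are as follows.

(A5) $\inf_n\lambda_n>0$. In the gradient and extragradient variants, $g$ is strongly convex with constant $\nu$, and $\sup_n\lambda_n<\nu/L$. In the gradient variant, $F$ is $\frac1L$-inverse-strongly monotone. In the proximal variant, $F$ is monotone.

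The proximal step is then well defined. It is a variational inequality on $C$ for the continuous, strictly monotone mapping $\lambda_nF+\nabla g-\nabla g(x_n)$. This mapping is coercive, because the boundedness of $\psi$ on bounded sets gives $g(y)/\|y\|\to\infty$. Such an inequality has exactly one solution [18].

**Theorem 3.1.** *Assume (A1)-(A5). If $\psi$ has property (L), then the sequence $\{x_n\}$ generated by Algorithm 3.1 converges weakly to a point of $VI(C,F)\cap Fix(S)$.*

*Proof.* We verify the hypotheses of Lemma 2.4 by standard estimates (compare [4, 19]). Let $p\in Z$.

In the gradient variant, $\langle p-y_n,Fp\rangle\le0$ gives

$$\langle p-y_n,Fx_n\rangle\le-\tfrac1L\|Fx_n-Fp\|^2+\|x_n-y_n\|\|Fx_n-Fp\|\le\tfrac L4\|x_n-y_n\|^2.$$

In the extragradient variant, pseudomonotonicity gives $\langle p-y_n,Fy_n\rangle\le0$. Applying Lemma 2.2 to $z_n$ with test point $p$, and to $y_n$ with test point $z_n$, we get

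$$D(p,z_n)\le D(p,x_n)-D(z_n,y_n)-D(y_n,x_n)+\lambda_n\langle z_n-y_n,Fx_n-Fy_n\rangle.$$

In both variants, it follows that

$$D(p,z_n)\le D(p,x_n)-\tfrac12(\nu-\lambda_nL)\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big). \tag{3.1}$$

In the proximal variant, Lemma 2.2 gives instead

$$D(p,z_n)\le D(p,x_n)-D(y_n,x_n). \tag{3.2}$$

Next, put $u_n=\frac12\nabla g(z_n)+\frac12\nabla g(Sz_n)$. By Lemma 2.2, (2.1) and (A3),

$$\begin{aligned}D(p,x_{n+1})&\le D(p,Gu_n)\\&=\tfrac12\big[D(p,z_n)+D(p,Sz_n)-D^*(\nabla g(z_n),u_n)-D^*(\nabla g(Sz_n),u_n)\big]\\&\le D(p,z_n)-\tfrac12D^*(\nabla g(z_n),u_n).\end{aligned}$$

Hence $\{D(p,x_n)\}$ is nonincreasing and all the sequences are bounded. Together with (3.1) or (3.2) and Lemma 2.1, this gives

$$x_n-y_n\to0,\qquad y_n-z_n\to0,\qquad z_n-Sz_n\to0.$$

Let $q$ be a weak subsequential limit of $\{x_n\}$. By (A3), $q\in Fix(S)$. From Lemma 2.2 for $y_n$, the uniform continuity of $\nabla g$ and $F$ on bounded sets, and $\inf\lambda_n>0$, we obtain

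$$\limsup_{n\to\infty}\langle y_n-y,Fy_n\rangle\le0\quad\forall y\in C.$$

If $F$ is monotone, then $\langle q-y,Fy\rangle\le0$ for all $y\in C$. Replacing $y$ by $q+t(y-q)$ and letting $t\downarrow0$ shows that $q\in VI(C,F)$. Under the other alternative in (A2), this follows directly. Thus $q\in Z$, and Lemma 2.4 applies. ∎

We turn to necessity. The next theorem shows that the iterates for a smooth convex function can be made to alternate between two prescribed sequences. We write $\Lambda_n=\lambda_0+\dots+\lambda_{n-1}$.

**Theorem 3.2.** *Let $g$ be admissible. Suppose that $p_k\rightharpoonup u$ and $q_k\rightharpoonup u$ in $E^*$, and that*

$$\lim\psi(p_k)=\lim\psi(q_k)=r>\psi(u).$$

*Let $\delta,L>0$. There exist a convex function $f:E\to[0,\infty)$ with $f(0)=0$ and $L$-Lipschitz gradient, a point $x_0$, numbers $T_j\ge j$ and indices $k_1<k_2<\cdots$ with the following property. Put $w_j=p_{k_j}$ for odd $j$ and $w_j=q_{k_j}$ for even $j$. Suppose that $\lambda_n\in(0,1]$, $\vartheta_n\in[0,1]$, $x_n'\in E$, and*

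$$\begin{cases}\nabla g(\tilde x_n)=\nabla g(x_n)-\vartheta_n\nabla f(x_n'),\\ \nabla g(x_{n+1})=\nabla g(x_n)-\lambda_n\nabla f(\tilde x_n),\\ \|\nabla g(\tilde x_n)-\nabla g(x_n)\|\le2\|\nabla g(x_{n+1})-\nabla g(x_n)\|.\end{cases} \tag{3.3}$$

*Then $\{x_n\}$ is bounded, and for every $j\ge1$,*

$$\|\nabla g(x_n)-w_{j+1}\|\le\delta\quad\text{whenever }T_j<\Lambda_n\le(j+1)T_j. \tag{3.4}$$

*Proof.* We shall write $\nabla g(x_n)=u+\sum_ic_i(n)e_i$, where $e_i$ is the unit vector in the direction of $w_i-u$. The $j$-th term of $f$ will reduce $c_j$ almost to zero and increase $c_{j+1}$, while $\psi$ stays almost constant.

**Step 1. Constants.** Choose $\rho>0$ so that $\psi(v)\le r+1$ implies $\|v-u\|\le\rho$. Put

$$R=7\rho+8,\qquad V=\{v:\|v-u\|\le R+1\},\qquad K=\sup_{v\in V}\|Gv\|.$$

Let $\omega$ be the modulus of continuity of $G$ on $V$, and let $\kappa(\sigma)$ be given by Lemma 2.1 for $V$. Set

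$$a_0=\tfrac12(r-\psi(u)),\qquad K_1=1+(2K+5)(2R+2)+18K,\qquad K_2=K_1+3K.$$

Fix $\Gamma\in(0,1/3]$ so small that

$$K_2\Gamma\le\min\{1,a_0\},\qquad 3\Gamma+2RK_2\Gamma/a_0\le\delta. \tag{3.5}$$

For $i\ge1$, let $\gamma_i=2^{-i}\Gamma$ and $\theta_i=\gamma_ie^{-1/\gamma_i}$. Choose positive numbers $\sigma_1,\eta_1,\sigma_2,\eta_2,\dots$, in this order, so that

$$\sigma_i\le\gamma_i,\quad\omega(4\sigma_i)\le\tfrac13\theta_i,\quad\eta_i=\tfrac13\min\{\theta_i,\kappa(\sigma_i)\},\quad\sigma_{i+1}\le\tfrac12\sigma_i,\quad\omega(8\sigma_{i+1})\le\eta_i. \tag{3.6}$$

**Step 2. Selection of the directions.** We select the indices $k_i$ so that $|\psi(w_i)-r|\le\Gamma$, and so that the vectors $e_i=(w_i-u)/\|w_i-u\|$ satisfy

$$|a|+|b|\le7\|ae_i+be_{i+1}\|\quad\forall a,b\in\mathbb R, \tag{3.7}$$

$$|\langle G(v+ae_m+be_{m'}),e_i\rangle|\le\eta_i\quad\text{for }i<m<m',\ v\in P_i,\ |a|,|b|\le R+1. \tag{3.8}$$

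Here $P_i$ is the compact set $\{u+\sum_{l<i}c_le_l:|c_l|\le R+1\}$. The selection resembles the extraction of a spreading model [20].

Since $r>\psi(u)$, the norms of $p_k-u$ and $q_k-u$ are eventually bounded away from zero. Their normalizations, denoted by $e^1_k$ and $e^2_k$, are therefore weakly null. Let $\pi(m)=1$ for odd $m$ and $\pi(m)=2$ for even $m$. For $\pi,\pi'\in\{1,2\}$, define the weak limits

$$G_\pi(v,b)=\lim_{k\to\mathcal U}G(v+be^\pi_k),\qquad G_{\pi,\pi'}(v,a,b)=\lim_{k\to\mathcal U}G_{\pi'}(v+ae^\pi_k,b).$$

By weak lower semicontinuity of the norm, these mappings are uniformly continuous in norm on bounded sets.

Given $e_1,\dots,e_{m-1}$, we choose $e_m=e^{\pi(m)}_{k_m}$ so that, for all $v\in P_m$, $|a|,|b|\le R+1$, $\pi,\pi'\in\{1,2\}$ and $i<m$,

$$|\langle G_{\pi,\pi'}(v,a,b),e_m\rangle|\le\eta_m/3, \tag{3.9}$$

$$|\langle G_{\pi'}(v+ae_m,b)-G_{\pi(m),\pi'}(v,a,b),e_i\rangle|\le\eta_i/3. \tag{3.10}$$

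Condition (3.9) holds for all large $k_m$, because the vectors $G_{\pi,\pi'}(v,a,b)$ form a norm compact set. Condition (3.10) holds for all $k_m$ in a member of $\mathcal U$, because pointwise convergence of equicontinuous functions along $\mathcal U$ is uniform on compact sets.

We can also require $k_m>k_{m-1}$, $|\psi(w_m)-r|\le\Gamma$ and, for $m\ge2$, $|\langle z,e_m\rangle|\le\frac12$, where $z\in E$ is a fixed unit vector with $\langle z,e_{m-1}\rangle=1$. For $N=\|ae_{m-1}+be_m\|$, the last requirement gives $|a|\le N+|b|/2$. Together with $|b|\le N+|a|$, this proves (3.7).

To obtain (3.8), consider the vectors

$$G(v+ae_m+be_{m'}),\qquad G_{\pi(m')}(v+ae_m,b),\qquad G_{\pi(m),\pi(m')}(v,a,b),\qquad 0.$$

Their pairings with $e_i$ differ consecutively by at most $\eta_i/3$. This follows, respectively, from (3.10) at index $m'$ with last argument zero, from (3.10) at index $m$, and from (3.9) at index $i$.

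**Step 3. Comparison of signs.** For $c\in\ell_1$, put

$$v(c)=u+\sum_ic_ie_i,\qquad\xi_i(c)=\langle Gv(c),e_i\rangle.$$

Let $\Omega_j$ be the set of all $c$ such that $\|c\|_1\le R+1$, $c_i\ge-4\sigma_i$ for every $i$, and $c_i\le4\sigma_i$ for $i\notin\{j,j+1\}$. We claim that, for $c\in\Omega_j$ and every $i$,

$$c_i\ge\sigma_i\Rightarrow\xi_i(c)\ge\eta_i,\qquad c_i\le-\sigma_i\Rightarrow\xi_i(c)\le0,\qquad|c_i|\le4\sigma_i\Rightarrow|\xi_i(c)|\le\theta_i. \tag{3.11}$$

In particular, $\xi_i(c)\ge-\theta_i$ for every $i$.

Indeed, let $c'$ be obtained from $c$ by setting the $i$-th coordinate to zero. If we also set to zero all coordinates $l>i$ outside $\{j,j+1\}$, then $v(c')$ moves by at most $8\sigma_{i+1}$, and (3.8) applies to the resulting vector. By (3.6), $|\xi_i(c')|\le2\eta_i$.

If $|c_i|\ge\sigma_i$, Lemma 2.1 gives $\operatorname{sign}(c_i)(\xi_i(c)-\xi_i(c'))\ge3\eta_i$. If $|c_i|\le4\sigma_i$, then $|\xi_i(c)-\xi_i(c')|\le\theta_i/3$. This proves (3.11).

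**Step 4. The function.** Put $T_0=0$. Choose $\varepsilon_1,T_1,\varepsilon_2,T_2,\dots$, in this order, with $\varepsilon_i>0$ and

$$\varepsilon_i(1+iT_{i-1})\le\tfrac12\sigma_{i+1},\qquad T_i=T_{i-1}+1+\frac{2R+2}{\varepsilon_i\eta_i}. \tag{3.12}$$

We also take $\varepsilon_i$ so small that the $i$-th term of

$$f(x)=\sum_{i\ge1}\varepsilon_iA_{\gamma_i}\big(\langle x,e_i\rangle,\langle x,e_{i+1}\rangle\big)$$

has $2^{-i}L$-Lipschitz gradient. Then $f$ is convex, $f\ge0=f(0)$, and $\nabla f$ is $L$-Lipschitz. With $\alpha_i,\beta_i$ given by Lemma 2.7,

$$\nabla f(x)=\sum_i\varepsilon_i(\alpha_ie_i-\beta_ie_{i+1})=\sum_id_i(x)e_i.$$

Here $d_i=\varepsilon_i\alpha_i-\varepsilon_{i-1}\beta_{i-1}$, the last term being absent for $i=1$. By (3.12), $|d_i(x)|\le\sigma_i$ for every $x\in E$. We set $x_0=Gw_1$.

**Step 5. The trajectory.** Let (3.3) hold, and put $v_n=\nabla g(x_n)$. Define

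$$c(0)=(\|w_1-u\|,0,0,\dots),\qquad c(n+1)=c(n)-\lambda_nd(\tilde x_n),\qquad\tilde c(n)=c(n)-\vartheta_nd(x_n').$$

Then $v_n=v(c(n))$ and $\tilde x_n=Gv(\tilde c(n))$. Write $\alpha_i(n),\beta_i(n)$ for the values at $\tilde x_n$, and put

$$\mu_i(n)=\lambda_n\varepsilon_i(\alpha_i(n)+\beta_i(n)).$$

Let $n_0=0$, and let $n_j$ be the least $n>n_{j-1}$ with $c_j(n)\le2\sigma_j$, or $\infty$ if there is none. *Stage $j$* consists of the indices $n_{j-1}\le n<n_j$. We prove by induction that, if $n$ belongs to stage $j$, then

$$\begin{gathered}c_i(n)\ge-3\sigma_i\ \text{ for all }i,\qquad c_i(n)\le2\sigma_i\ \text{ for }i\notin\{j,j+1\},\\ \Lambda_n\le T_j,\qquad|\psi(v_n)-r|\le K_1\Gamma.\end{gathered} \tag{3.13}$$

This is true for $n=0$. Assume it for all $m\le n$, where $n$ belongs to stage $j$.

Let $m\le n$ belong to stage $l$. Since $\|v_m-u\|\le\rho$ and $3\sum_i\sigma_i\le1$, (3.7) gives $\|c(m)\|_1\le7(\rho+1)+1=R$. Hence $\|c(m+1)\|_1\le R+1$ and $\tilde c(m)\in\Omega_l$. As $\{\theta_i\}$ is decreasing, (3.11) and Lemma 2.7 yield:

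(a) $\alpha_i(m),\beta_i(m)\ge0$ and $\mu_i(m)\le\lambda_m\varepsilon_i$ for every $i$;

(b) $\beta_i(m)=0$ for $i\notin\{l,l+1\}$;

(c) $\alpha_i(m)=0$ if $c_i(m)\le-2\sigma_i$;

(d) $\mu_l(m)\ge\lambda_m\varepsilon_l\eta_l$, unless $m$ is the first index of stage $l$.

*The coefficients.* By (a) and (c), $c_i$ can decrease only when it exceeds $-2\sigma_i$, and then by at most $\sigma_i$. Thus $c_i(n+1)\ge-3\sigma_i$. By (b), $c_i$ is nonincreasing from the beginning of stage $i$ onward. So $c_i(n+1)\le2\sigma_i$ if stage $i$ has ended by time $n+1$.

All sums over $m$ below are restricted to $m\le n$. The step sizes preceding stage $i$ have sum at most $T_{i-1}+1$. By (a) and (3.12),

$$\sum_{m\text{ before stage }i}\mu_i(m)\le\sigma_{i+1}. \tag{3.14}$$

For $i\ge j+2$, the coefficient $c_i$ starts at zero and increases only through $\beta_{i-1}$. Hence (3.14) gives $c_i(n+1)\le\sigma_i$. This proves the first line of (3.13) for $n+1$.

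*The duration.* After stage $i$, the number $\mu_i(m)$ is exactly the decrease of $c_i$. Therefore

$$\sum_{m\text{ after stage }i}\mu_i(m)\le5\sigma_i. \tag{3.15}$$

During stage $i$,

$$\mu_i(m)=[c_i(m)-c_i(m+1)]+[c_{i+1}(m+1)-c_{i+1}(m)]+\lambda_m\varepsilon_{i+1}\alpha_{i+1}(m).$$

Summing, and using (3.14) for the last term, we obtain

$$\sum_{m\text{ in stage }i}\mu_i(m)\le R+(R+1)+1=2R+2. \tag{3.16}$$

By (d), the step sizes in stage $i$ have sum at most $T_i-T_{i-1}$. Hence $\Lambda_{n+1}\le T_j$.

*The level of $\psi$.* For $m$ in stage $l$, write $v_m-v_{m+1}=X_m+Y_m$, where

$$X_m=\lambda_m\varepsilon_l(\alpha_l(m)e_l-\beta_l(m)e_{l+1}).$$

Then $\|X_m\|\le a_m:=\mu_l(m)\le\varepsilon_l$ and $\|Y_m\|\le b_m:=\sum_{i\ne l}\mu_i(m)$. By the mean value theorem, there is $\bar v\in[v_m,v_{m+1}]$ with

$$\psi(v_m)-\psi(v_{m+1})=\langle\tilde x_m,X_m\rangle+\langle G\bar v-\tilde x_m,X_m\rangle+\langle G\bar v,Y_m\rangle.$$

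By Lemma 2.7(iii), the first term has absolute value at most $(2K+4)\gamma_la_m$. The third has absolute value at most $Kb_m$.

For the second term, (3.3) gives $\|\bar v-\nabla g(\tilde x_m)\|\le3(a_m+b_m)$. If $b_m\le\varepsilon_l$, its absolute value is at most $\omega(6\varepsilon_l)a_m\le\gamma_la_m$. Otherwise $a_m<b_m$, and it is at most $2Kb_m$. Thus

$$|\psi(v_m)-\psi(v_{m+1})|\le(2K+5)\gamma_la_m+3Kb_m.$$

By (3.14) and (3.15), $\sum_mb_m\le6\Gamma$. Together with (3.16), this gives

$$|\psi(v_{n+1})-r|\le\Gamma+(2K+5)(2R+2)\Gamma+18K\Gamma=K_1\Gamma.$$

The induction is complete. In particular, $v_n\in V$ for every $n$, so $\{x_n\}$ is bounded.

**Step 6. Proof of (3.4).** Let $T_j<\Lambda_n\le(j+1)T_j$. By (3.13), $n$ belongs to a stage later than $j$, so $|c_i(n)|\le3\sigma_i$ for $i\le j$. For $i\ge j+2$, (a) and (3.12) give

$$-3\sigma_i\le c_i(n)\le\varepsilon_{i-1}\Lambda_n\le\varepsilon_{i-1}(i-1)T_{i-2}\le\sigma_i.$$

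Hence, with $t=\max\{c_{j+1}(n),0\}$,

$$\|v_n-(u+te_{j+1})\|\le3\Gamma.$$

Put $t'=\|w_{j+1}-u\|$. Both $t$ and $t'$ lie in $[0,R]$. The convex function $s\mapsto\psi(u+se_{j+1})$ equals $r-2a_0$ at $0$, and its values at $t$ and $t'$ are within $K_2\Gamma\le a_0$ of $r$. Its slope between $t$ and $t'$ is therefore at least $a_0/R$. It follows that $|t-t'|\le2RK_2\Gamma/a_0$, and (3.5) gives (3.4). ∎

**Theorem 3.3.** *Let $g$ be admissible and $L>0$. Consider Algorithm 3.1 with $C=E$, $S=I$ and $F=\nabla f$, in the gradient or proximal variant. If $g$ is strongly convex, the extragradient variant is also allowed. Put $\bar x_N=\Lambda_N^{-1}\sum_{n<N}\lambda_nx_n$.*

*(i) If $\psi$ fails property (L), there are a point $x_0$ and a convex function $f$, with $L$-Lipschitz gradient and with a minimizer, such that neither $\{x_n\}$ nor $\{\bar x_n\}$ converges weakly. The same $f$ and $x_0$ work for all these variants and all step sizes $\lambda_n\in(0,1]$ with $\sum\lambda_n=\infty$.*

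*(ii) If $\dim E=\infty$, the same conclusion holds with "in norm" in place of "weakly", whether or not $\psi$ has property (L).*

*Proof.* First, we check (3.3). In the gradient variant, take $\vartheta_n=0$. In the proximal variant, take $\vartheta_n=\lambda_n$ and $x_n'=\tilde x_n=x_{n+1}$.

If $g$ is strongly convex, we may decrease $L$ so that $L\le\nu/2$. In the extragradient variant, take $\vartheta_n=\lambda_n$, $x_n'=x_n$ and $\tilde x_n=y_n$. Strong convexity gives $\nu\|x_n-y_n\|\le\|\nabla f(x_n)\|$. Hence

$$\|\nabla f(x_n)\|\le\|\nabla f(y_n)\|+\tfrac12\|\nabla f(x_n)\|,$$

which yields the last line of (3.3).

Next, let $p_k,q_k$ be as in Theorem 3.2, and let $\varepsilon>0$. Take $\delta$ so small that (3.4) implies $\|x_n-Gw_{j+1}\|\le\varepsilon$. Each interval $(T_j,(j+1)T_j]$ contains some $\Lambda_n$. If $N$ is the first index with $\Lambda_N>(j+1)T_j$, the terms with $\Lambda_n\le T_j$ have total weight at most $2/(j+1)$ in $\bar x_N$. So, for $\zeta_n=x_n$ and for $\zeta_n=\bar x_n$, there are indices $m_j\to\infty$ with

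$$\limsup_{j\to\infty}\|\zeta_{m_j}-Gw_j\|\le\varepsilon. \tag{3.17}$$

(i) By Lemma 2.3, there are types $\sigma,\tau$ and a point $u$ with

$$\sigma(u)=\tau(u)=:r,\qquad a:=\nabla\sigma(u)\ne\nabla\tau(u)=:b.$$

We have $r>\psi(u)$, since otherwise $\sigma=\tau=\psi$. Choose a unit functional $e\in E^*$ with $\langle a-b,e\rangle=\|a-b\|$. Taking subsequences of the sequences defining $\sigma$ and $\tau$, we obtain $p_k\rightharpoonup u$ and $q_k\rightharpoonup u$ such that

$$\psi(p_k)\to r,\quad\psi(q_k)\to r,\quad\langle Gp_k,e\rangle\to\langle a,e\rangle,\quad\langle Gq_k,e\rangle\to\langle b,e\rangle.$$

Apply Theorem 3.2 with $\varepsilon=\|a-b\|/3$. By (3.17), the scalar sequence $\langle\zeta_n,e\rangle$ does not converge.

(ii) Let $p_k=q_k$ be a weakly null sequence of unit vectors for which $\psi(p_k)$ converges. The limit is positive by Lemma 2.1. By uniform continuity of $\nabla g$, there is $\varepsilon>0$ such that $\|Gv-Gw\|\ge3\varepsilon$ for all unit vectors $v,w$ with $\|v-w\|\ge\frac12$. Apply Theorem 3.2 with $u=0$ and this $\varepsilon$. Since $\liminf_j\|w_j-w_i\|\ge1$ for every $i$, (3.17) shows that $\{\zeta_n\}$ is not a Cauchy sequence. ∎

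We can now state the characterization.

**Theorem 3.4.** *Let $g$ be admissible, and fix one variant of Algorithm 3.1. For the gradient and extragradient variants, assume that $g$ is strongly convex. The following are equivalent.*

*(a) $\psi$ has property (L).*

*(b) Every sequence satisfying the two conditions in Lemma 2.4, for some nonempty set $Z$, converges weakly.*

*(c) The algorithm converges weakly for all data satisfying (A1)-(A5).*

*(d) The averages $\bar x_n$ converge weakly for all such data with $C=E$, $S=I$ and $F$ the gradient of a convex function.*

*If $E$ is uniformly convex and uniformly smooth and $g=\frac12\|\cdot\|^2$, these conditions hold if and only if $E$ has property (L). For every $g$ as above, the algorithm converges in norm for all data satisfying (A1)-(A5) if and only if $\dim E<\infty$.*

*Proof.* Lemma 2.4 is the implication (a)⇒(b). The proof of Theorem 3.1 uses property (L) only through that lemma, so (b)⇒(c). The implication (c)⇒(d) is clear.

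An $L$-Lipschitz gradient of a convex function on $E$ is $\frac1L$-inverse-strongly monotone (see [14, Section 3.5]). Hence the examples of Theorem 3.3, with $\lambda_n=1$ and $L$ small, satisfy (A1)-(A5). This proves (d)⇒(a).

The statement about $E$ follows from Lemma 2.5. The last statement follows from Theorems 3.1 and 3.3(ii). ∎

**Corollary 3.1.** *Let $1<p<\infty$, $p\ne2$, and let $E$ be isomorphic to $L^p[0,1]$ or to the Schatten class $S_p$. Then the conclusion of Theorem 3.3(i) holds for every admissible $g$ on $E$. In particular, it holds for $g=\frac12\|\cdot\|^2$ with any equivalent uniformly convex and uniformly smooth norm.*

*Proof.* Let $p'$ be the conjugate exponent. By Khintchine's inequality, Rademacher systems on disjoint intervals span a copy of $\ell_{p'}(\ell_2)$ in $L^{p'}[0,1]$. In $S_{p'}$, such a copy is formed by the block diagonal operators whose infinite blocks are supported in their first rows. Now apply Lemma 2.6. ∎

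**Remark 3.1.** If $\nabla g$ is weakly sequentially continuous, then so is $G$. Every type then differs from $\psi$ by a constant, so $\psi$ has property (L). The converse is false. In $\ell_p$, we have

$$\|x+h_n\|^p-\|h_n\|^p\to\|x\|^p\quad\text{whenever }h_n\rightharpoonup0,$$

so property (L) holds. However, for the unit vector basis, $J(e_1+e_n)\rightharpoonup2^{(2-p)/p}e_1$, which differs from $Je_1$ if $p\ne2$. Thus Theorem 3.1 gives weak convergence of (1.2) in $\ell_p$, $1<p<2$, where the theorem of [1] does not apply.

The space $\mathbb R\oplus_2\ell_p$, $1<p<2$, also has property (L). There $J(1,e_1+e_n)\rightharpoonup(1,2^{(2-p)/p}e_1)$, which is not a multiple of $J(1,e_1)$. So (1.2) converges weakly in a space where no duality mapping, with any gauge, is weakly sequentially continuous.

## 4. Conclusions

In a 2-uniformly convex and uniformly smooth space, the three variants of Algorithm 3.1 with $g=\frac12\|\cdot\|^2$ behave alike under (A1)-(A5). They always converge in norm exactly when the space is finite dimensional, and they always converge weakly exactly when it has property (L). In every other such space they can fail to converge weakly, even after averaging, on a smooth convex minimization problem which the hybrid method (1.3) solves with norm convergence. On $L^p[0,1]$, $p\ne2$, no admissible Bregman distance removes this failure. Our convergence theorem uses the weak closedness conditions in (A2) and (A3), which the hybrid method of [8] does not require.

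## REFERENCES

1. Iiduka, H., Takahashi, W. (2008), Weak convergence of a projection algorithm for variational inequalities in a Banach space, *J. Math. Anal. Appl.*, 339, 668-679.

2. Reich, S. (1996), A weak convergence theorem for the alternating method with Bregman distances, *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, 313-318.

3. Kamimura, S., Kohsaka, F., Takahashi, W. (2004), Weak and strong convergence theorems for maximal monotone operators in a Banach space, *Set-Valued Anal.*, 12, 417-429.

4. Matsushita, S., Takahashi, W. (2004), Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces, *Fixed Point Theory Appl.*, 2004, 37-47.

5. Bauschke, H.H., Borwein, J.M., Combettes, P.L. (2003), Bregman monotone optimization algorithms, *SIAM J. Control Optim.*, 42, 596-636.

6. Xu, H.K., Kim, T.H., Yin, X. (2014), Weak continuity of the normalized duality map, *J. Nonlinear Convex Anal.*, 15, 595-604.

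7. Nakajo, K. (2015), Strong convergence for gradient projection method and relatively nonexpansive mappings in Banach spaces, *Appl. Math. Comput.*, 271, 251-258.

8. Do Duy Thanh, Dang Minh An, Pham Thi Gam (2025), A new hybrid gradient projection method for the pseudomonotone variational inequality and fixed point problem in Banach space, accepted 5 May 2025.

9. Bauschke, H.H., Chen, J., Wang, X. (2012), A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639.

10. Baillon, J.-B. (1978), Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.*, 28, 369-376.

11. Güler, O. (1991), On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, 29, 403-419.

12. Bauschke, H.H., Tran Thanh Tung (2026), A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.

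13. Kalton, N.J. (2007), Extension of linear operators and Lipschitz maps into $C(K)$-spaces, *New York J. Math.*, 13, 317-381.

14. Zălinescu, C. (2002), *Convex Analysis in General Vector Spaces*, World Scientific.

15. Krivine, J.-L., Maurey, B. (1981), Espaces de Banach stables, *Israel J. Math.*, 39, 273-295.

16. Opial, Z. (1967), Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, 73, 591-597.

17. Kalton, N.J. (1993), M-ideals of compact operators, *Illinois J. Math.*, 37, 147-169.

18. Hartman, P., Stampacchia, G. (1966), On some non-linear elliptic differential-functional equations, *Acta Math.*, 115, 271-310.

19. Nemirovski, A. (2004), Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, 15, 229-251.

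20. Brunel, A., Sucheston, L. (1974), On B-convex Banach spaces, *Math. Systems Theory*, 7, 294-299.
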